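# Rate-optimal Gaussian shift approximation of negative multinomial experiments requires 2d − 1 coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-variate negative multinomial experiment with index $r$ is compared, in Le Cam distance, with Gaussian shift experiments on $\mathbb R^m$ having an arbitrary Borel mean map. The dimension $d$ is fixed, the cell probabilities are bounded away from zero, and $r\to\infty$. The best possible rate is shown to be $r^{-1/2}$, and it is attained if and only if $m\ge 2d-1$. With fewer coordinates, a positive power of $r$ is lost. By contrast, $d+1$ coordinates are known to suffice for a multinomial experiment with the same categories. These results also correct a $d$-coordinate approximation stated by Genest and Ouimet.

**Keywords:** Comparison of experiments, Gaussian shift, hyperbolic space, Le Cam distance, negative multinomial distribution, variance stabilization.

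## 1 Introduction

Suppose that independent trials fall into categories $0,\ldots,d$ with probabilities $p_0,\ldots,p_d>0$, and are stopped at the $r$th occurrence of category $0$. The counts in the other categories form a negative multinomial vector. Write $p=(p_1,\ldots,p_d)$ and $\theta_i=\ln p_i$. The probability mass function, which makes sense for every real $r>0$, is
$$
f_\theta(k)=\frac{\Gamma(r+k_1+\cdots+k_d)}{\Gamma(r)\,k_1!\cdots k_d!}\,e^{\theta^\top k-r\psi(\theta)},\qquad \psi(\theta)=-\ln\Big(1-\sum_{i=1}^d e^{\theta_i}\Big).\tag{1}
$$
The mean is $r\varrho$ and the covariance matrix is $r\Sigma$, where $\varrho=\nabla\psi=p/p_0$ and $\Sigma=\nabla^2\psi=\operatorname{diag}(\varrho)+\varrho\varrho^\top$.

Fix $d\ge1$ and $b\in(0,1/(d+1))$. Let $\mathscr P$ be the experiment (1) with parameter set $\Theta_b=\{p:\min(p_0,\ldots,p_d)\ge b\}$. The Le Cam distance $\Delta$ between two experiments indexed by $\Theta_b$ is the infimum of the numbers $\epsilon$ such that each experiment can be carried by a Markov kernel to within $\epsilon$ of the other, in $L^1$ norm and uniformly in $p$. Genest and Ouimet [1, Proposition 3] proved that
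$$
\Delta(\mathscr P,\mathscr Q)\le C_{d,b}\,r^{-1/2},\qquad \mathscr Q=\{\mathcal N_d(r\varrho,r\Sigma):p\in\Theta_b\}.\tag{2}
$$

The covariance matrix in $\mathscr Q$ depends on the parameter. It is more convenient to work with a *Gaussian shift*
$$
\mathscr G_\mu=\{\mathcal N_m(\mu(p),I_m):p\in\Theta_b\}.
$$
For a multinomial sample of size $n$ with a fixed number $d+1$ of cells and comparable cell probabilities, Carter [2, Section 7] obtained the rate $n^{-1/2}$ with $m=d+1$. By analogy, Corollary 1 of [1] asserts the rate $r^{-1/2}$ for $\mathscr P$ with $m=d$ and, after rescaling, $\mu=2\sqrt{r\varrho}$. That assertion is incorrect (see Remark 2), although (2) is not affected.

The purpose of this paper is to determine how much of the assertion can be recovered. Set
$$
\Delta_m(r)=\inf_\mu\Delta(\mathscr P,\mathscr G_\mu),
$$
where the infimum runs over all Borel maps $\mu:\Theta_b\to\mathbb R^m$, which may depend on $r$. Theorem 1 states that $\Delta_m(r)$ has exact order $r^{-1/2}$ when $m\ge2d-1$, and is larger by at least a power of $r$ when $m\le 2d-2$.

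There are three ingredients. Proposition 1 turns any good mean map into an almost isometric map for the Fisher metric, with a bound on its second derivative. Proposition 2 shows that such a map must bend sharply if $m\le2d-2$. Proposition 3 gives an explicit mean map with $2d-1$ coordinates.

Section 2 contains the statements, and Section 3 relates them to earlier work. The proofs are in Appendix A and rely on three lemmas established in Appendix B. Throughout, $\ell=r^{-1/2}$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm of a linear or bilinear map, and $B_\rho$ is the open ball of radius $\rho$ about the origin. The positive constants $c$ and $C$ may change from line to line. Neither they nor the constants implied by $O(\cdot)$ depend on $r$ or $\mu$.

## 2 Main results

The first result involves no smoothness assumption on the mean map. Let $\Omega$ be the compact convex set of the values of $\theta$ for $p\in\Theta_b$. Fix an open ball $\Omega_0$ whose closure lies in the interior of $\Omega$, and regard $\mu$ as a function of $\theta$.

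**Proposition 1.** *There exist $\epsilon_0,C>0$, depending only on $d$, $b$ and $\Omega_0$, with the following property. If $\mu:\Omega\to\mathbb R^m$ is Borel and $\epsilon=\Delta(\mathscr P,\mathscr G_\mu)+1/r\le\epsilon_0$, then there is a smooth map $F:\Omega_0\to\mathbb R^m$ such that, on $\Omega_0$,*
$$
|\mu-\sqrt r\,F|\le C\epsilon,\qquad \|DF^\top DF-\Sigma\|\le C\epsilon,\qquad \|D^2F\|\le C\epsilon\sqrt r .
$$

The Fisher metric of the negative multinomial family is hyperbolic [3]. Indeed, $\mathrm d\varrho=\Sigma\,\mathrm d\theta$ and $(\Sigma^{-1})_{ij}=\varrho_i^{-1}\mathbf 1_{\{i=j\}}-p_0$. In the coordinates $x_i=\sqrt{\varrho_i}$, one therefore has
$$
\mathrm d\theta^\top\Sigma\,\mathrm d\theta=\mathrm d\varrho^\top\Sigma^{-1}\mathrm d\varrho=4\,\mathrm dx^\top g(x)\,\mathrm dx,\qquad g(x)=I_d-\frac{xx^\top}{1+|x|^2},\tag{3}
$$
and $(\mathbb R^d,g)$ is the hyperboloid model of hyperbolic space. Cartan [4] proved that no open subset of this space has a smooth isometric immersion into $\mathbb R^{2d-2}$. What is needed here is a quantitative version for maps that are only almost isometric.

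**Proposition 2.** *For each $d\ge2$, there exists $\gamma_d>0$ with the following property. Let $m\le2d-2$ and $\rho_0>0$, and let $\epsilon>0$ be small enough in terms of $d$ and $\rho_0$. If $F:B_{\rho_0}\subset\mathbb R^d\to\mathbb R^m$ is smooth and $\|DF^\top DF-g\|\le\epsilon$ on $B_{\rho_0}$, then $\sup\|D^2F\|\ge\epsilon^{-\gamma_d}$.*

To describe the construction with $2d-1$ coordinates, set
$$
s=\frac{1-\sqrt{p_d}}{\sqrt{p_0}},\qquad y_j=\frac{\sqrt{p_j}}{1-\sqrt{p_d}},\quad 1\le j<d.
$$
Choose $\lambda>0$ such that $\lambda^2>(d-1)s^2$ on $\Theta_b$, and real numbers $a_1,\ldots,a_{d-1}$ that are linearly independent over $\mathbb Q$. Let $\xi$ and $\zeta$ be functions with
$$
\xi'(s)=\{s^{-2}-(d-1)\lambda^{-2}\}^{1/2},\qquad \zeta'(s)=-\lambda\,\xi'(s)/s^2 .
$$
For $\delta\in(0,1]$, define a map into $\mathbb R\times\mathbb C^{d-1}=\mathbb R^{2d-1}$ by
$$
\Phi_\delta=\Big(\xi(s)+\delta\,a^\top y,\ \ \big(\lambda^{-1}s\,e^{\mathrm i\{\lambda y_j+\delta a_j\zeta(s)\}}\big)_{1\le j<d}\Big).\tag{4}
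$$

**Proposition 3.** *If $r\ge1$, $\delta=r^{-1/4}$ and $\mu=2\sqrt r\,\Phi_\delta$, then $\Delta(\mathscr P,\mathscr G_\mu)\le Cr^{-1/2}$.*

Together, the three propositions give the main result.

**Theorem 1.** *Fix $d\ge1$ and $b\in(0,1/(d+1))$. There exist $c,C,r_0>0$, depending only on $d$ and $b$, and $\beta_d>0$, depending only on $d$, such that the following statements hold for all $r\ge r_0$.*

*(i) If $m\ge2d-1$, then $c\,r^{-1/2}\le\Delta_m(r)\le C\,r^{-1/2}$.*

*(ii) If $1\le m\le 2d-2$, then $\Delta_m(r)\ge c\,r^{-1/2+\beta_d}$.*

**Remark 1.** When $m\ge d+1$, the lower bound in (ii) cannot be replaced by one that decays more slowly than every power of $r$. Indeed, the Hölder version of the Nash–Kuiper theorem in [5] implies that $\Delta_{d+1}(r)=O(r^{-\alpha/2})$ whenever $0<\alpha<1/\{1+d(d+1)^2\}$.

**Remark 2.** The experiments in Corollary 1 of [1] are $\widetilde{\mathscr Q}=\{\mathcal N_d(r\varrho,r\operatorname{diag}\varrho)\}$ and $\mathscr Q^\star=\{\mathcal N_d(\sqrt{r\varrho},I_d/4)\}$. For every $d\ge1$, their distances from $\mathscr P$ stay bounded away from zero as $r\to\infty$.

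## 3 Discussion

Theorem 1 shows that the stopping rule affects the cost of variance stabilization. With a fixed sample size, the Fisher geometry is that of a sphere in $\mathbb R^{d+1}$, which accounts for the $d+1$ coordinates in [2]. Inverse sampling of the same trials reverses the sign of the curvature, and the number of coordinates needed for the square-root rate becomes $2d-1$.

Approximation by Gaussian shifts was studied in great generality by Le Cam [6]. Mammen [7] identified an optimal homoscedastic local approximation for one-parameter exponential families. Holland [8] showed that a covariance stabilizing transformation need not exist in several dimensions. These works do not appear to address how the rate depends on the number of coordinates.

The statistical step that makes this question tractable is the last bound in Proposition 1. Comparing pairs of laws controls only the distances between means, and an error $\epsilon$ in those distances allows second differences of order $\sqrt\epsilon$. The proof compares triples instead. It uses the fact that the log-convexity of an exponential family survives any Markov kernel, and this gives second differences of order $\epsilon$.

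Several geometric ideas are borrowed. For $\delta=0$, the map (4) is Schur's generalization of the pseudosphere [9]. That map may wrap around itself and so confound distant parameters. The twist in (4), modeled on Dini's surface, separates the sheets by order $\delta$ while changing the metric only by order $\delta^2$.

The algebra behind Proposition 2 is the maximal rank argument for flat bilinear forms; see Moore [10]. Cartan's algebra was applied to Sobolev isometries by Jerrard and Pakzad [11]. It cannot be used pointwise here, because a small error in the metric gives no pointwise control of the curvature. Lemma B takes the place of the pointwise step. Its proof adapts the invariance principle behind dimension estimates for measures under differential constraints [12, 13], and the martingale dichotomy between cancellation and spreading found in [14].

The exponent $\beta_d$ produced by the proof is very small and is not claimed to be optimal. The exact order of $\Delta_m(r)$ for $d+1\le m\le2d-2$ is left open.

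## Appendix A: Proofs

Below, mollification at scale $t$ means convolution with $t^{-d}\chi(\cdot/t)$, where $\chi$ is a fixed smooth even probability density supported in $B_1$.

**Proof of Proposition 1.** No constant in this proof depends on $m$. Take $\theta$ and $h$ with $|h|\le1$ and $\theta\pm\ell h\in\Omega$. The subscripts $+$, $-$ and $0$ refer to the parameters $\theta+\ell h$, $\theta-\ell h$ and $\theta$. Denote the corresponding laws in $\mathscr G_\mu$ by $G_\pm,G_0$ and their densities by $\phi_\pm,\phi_0$. Let $\bar G$ be the normal law with identity covariance and mean $\bar\mu=(\mu_++\mu_-)/2$, and let $\bar\phi$ be its density.

Put $\sigma^2=h^\top\Sigma(\theta)h$ and $v=|\mu_+-\mu_-|^2/4$. Then
$$
\sqrt{f_+f_-}=c_rf_0,\qquad \sqrt{\phi_+\phi_-}=e^{-v/2}\bar\phi,\tag{5}
$$
where $c_r=\exp\{-r(\psi_++\psi_--2\psi_0)/2\}=e^{-\sigma^2/2}+O(\ell^2)$.

*Step 1: Pairs.* For two densities, let
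$$
\mathcal R(f,f')=\int\frac{ff'}{f+f'}=\min_{0\le u\le1}\int\{u^2f+(1-u)^2f'\},
$$
where the minimum is over measurable functions $u$. This is a minimal sum of two risks for a loss with values in $[0,1]$. Hence
$$
|\mathcal R(f_+,f_-)-\mathcal R(\phi_+,\phi_-)|\le2\Delta(\mathscr P,\mathscr G_\mu).\tag{6}
$$

Recall that $1/\cosh x=\int\cos(tx)\varpi(t)\,\mathrm dt$, where $\varpi(t)=1/\{2\cosh(\pi t/2)\}$. With $\Lambda=\frac12\ln(f_+/f_-)$, it follows from (5) that
$$
\mathcal R(f_+,f_-)=\frac{c_r}2\int \mathsf E_0\{\cos(t\Lambda)\}\,\varpi(t)\,\mathrm dt .
$$
In the Gaussian case, half the log-likelihood ratio is $\mathcal N(0,v)$ under $\bar G$, so the same computation gives
$$
\mathcal R(\phi_+,\phi_-)=j(v),\qquad j(v)=\frac12\int e^{-v(1+t^2)/2}\varpi(t)\,\mathrm dt .
$$

The derivatives of $\psi$ are bounded on $\Omega+\mathrm i\mathbb R^d$. With $\kappa_3=D^3\psi(\theta)[h,h,h]$, Taylor's formula yields
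$$
\begin{aligned}
\mathsf E_0e^{\mathrm it\Lambda}&=\exp\big[r\{\psi(\theta+\mathrm it\ell h)-\psi_0\}-\mathrm itr(\psi_+-\psi_-)/2\big]\\
&=\exp\big[-\sigma^2t^2/2-\mathrm i\ell\kappa_3(t+t^3)/6+O\{\ell^2(1+t^4)\}\big].
\end{aligned}
$$
The term of order $\ell$ is purely imaginary. Thus $\mathsf E_0\cos(t\Lambda)=e^{-\sigma^2t^2/2}+O\{\ell^2(1+t^6)\}$ for $|t|\le\ell^{-1/4}$. Since $\varpi$ has exponential tails, one gets
$$
\mathcal R(f_+,f_-)=j(\sigma^2)+O(\ell^2).\tag{7}
$$
Now $\sigma^2$ is bounded, $\ell^2\le\epsilon$, and $j'$ is continuous and negative on $[0,\infty)$. If $\epsilon_0$ is small enough, (6) and (7) imply
$$
|v-\sigma^2|\le C\epsilon.\tag{8}
$$

*Step 2: Triples.* Let $T$ be a Markov kernel that carries $\mathscr P$ to within $\epsilon$ of $\mathscr G_\mu$, and set $\tau=(\phi_-/\phi_+)^{1/2}$. By (5) and the inequality of arithmetic and geometric means,
$$
2c_rf_0(k)\le\tau(z)f_+(k)+\tau(z)^{-1}f_-(k)
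$$
for all $k$ and all $z\in\mathbb R^m$. Let $A$ be a Borel set on which $|\ln\tau|\le L$. Integrate over $A$ with respect to $T(k,\mathrm dz)$ and sum over $k$. This gives
$$
2c_rG_0(A)\le\int_A(\tau\phi_++\tau^{-1}\phi_-)+Ce^L\epsilon=2e^{-v/2}\bar G(A)+Ce^L\epsilon .
$$
By (8), $c_r=e^{-v/2}+O(\epsilon)$, and $c_r$ is bounded away from zero. Therefore
$$
G_0(A)-\bar G(A)\le Ce^L\epsilon .\tag{9}
$$

Let $u=\mu_0-\bar\mu$ and suppose that $u\ne0$. Applying (8) to the two halves of the segment from $\theta-\ell h$ to $\theta+\ell h$ shows that $|u|\le C$. Take
$$
A=\big\{z:\ |\ln\tau(z)|\le L,\ \ (z-\bar\mu)^\top u/|u|\ge1+|u|/2\big\}.
$$
Under $\bar G$, the second condition has probability bounded away from zero, and $\ln\tau$ is $\mathcal N(0,v)$. So $\bar G(A)\ge c$ when $L$ is a large enough constant. On $A$, one has $\phi_0/\bar\phi\ge e^{|u|}\ge1+|u|$. Thus (9) gives $|u|\le C\epsilon$, that is,
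$$
|\mu_++\mu_--2\mu_0|\le C\epsilon.\tag{10}
$$

*Step 3: Smoothing.* The map $\mu$ is bounded by (8). For small $\epsilon_0$, the $2\ell$-neighborhood of $\Omega_0$ lies in $\Omega$. On the $\ell$-neighborhood, define $F(\theta)=\ell\int\mu(\theta+\ell h)\chi(h)\,\mathrm dh$. Because $\chi$ is even,
$$
\frac F\ell-\mu=\frac12\int(\mu_++\mu_--2\mu_0)\chi(h)\,\mathrm dh,\qquad D^2F=\frac1{2\ell}\int(\mu_++\mu_--2\mu_0)D^2\chi(h)\,\mathrm dh .
$$
The first and third bounds follow from (10). They imply that $(\mu_+-\mu_-)/2=DF(\theta)h+O(\epsilon)$ for $\theta\in\Omega_0$ and $|h|\le1$. By (8), $|DF(\theta)h|^2=h^\top\Sigma h+O(\epsilon)$, which is the second bound. ∎

**Proof of Proposition 2.** After appending zero coordinates, one may take $m=2d-2$. Let $C_d$ be the constant of Lemma C, and put
$$
\gamma_d=1/(4C_d+4),\qquad M=\epsilon^{-\gamma_d},\qquad \rho=\epsilon^{1/3}.
$$
For small $\epsilon$, one has $3\rho<\rho_0$ and $M\rho\le1$. Suppose that $\|D^2F\|\le M$ everywhere.

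By the polar decomposition of $DF(0)$, an orthogonal transformation of $\mathbb R^m$ brings $F$ to the form $F(x)=(x+w(x),z(x))\in\mathbb R^d\times\mathbb R^{d-2}$, with $Dw(0)=O(\epsilon)$ and $Dz(0)=0$. On $B_{3\rho}$, both $Dw$ and $Dz$ are then $O(M\rho)$. With the notation $\mathcal E(w)=Dw+Dw^\top$, the hypothesis gives
$$
\mathcal E(w)+Dw^\top Dw+Dz^\top Dz+xx^\top=O(\rho^3)\quad\text{on }B_{3\rho}.\tag{11}
$$
In particular, $\mathcal E(w)=O(M^2\rho^2)$.

The term $Dw^\top Dw$ is in fact of smaller order. Let $w_t$ be the mollification of $w$ at scale $t=\rho(M\rho)^{1/2}\le\rho$. The identity
$$
2\partial_j\partial_kw_i=\partial_j\mathcal E(w)_{ik}+\partial_k\mathcal E(w)_{ij}-\partial_i\mathcal E(w)_{jk}
$$
shows that $\|D^2w_t\|\le CM^2\rho^2/t$ on $B_{2\rho}$. Moreover, $\|Dw-Dw_t\|\le Mt$. Hence, on $B_{2\rho}$,
$$
\|Dw\|\le C(\epsilon+Mt+M^2\rho^3/t)\le C(M\rho)^{3/2}.\tag{12}
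$$

For $x\in B_2$, define
$$
v(x)=\frac1{2M}\Big(\frac{|x|^2}2,\ \frac{z(\rho x)}{\rho^2}\Big)\in\mathbb R^{d-1},\qquad \bar w(x)=\frac{w(\rho x)}{4M^2\rho^3}.
$$
Then $\|D^2v\|\le1$, and (11) and (12) give $\|Dv^\top Dv+\mathcal E(\bar w)\|\le CM\rho$. Lemma C, applied with $\kappa=1/(2M)$, yields $CM\rho\ge(2M)^{-C_d}$. But $M^{C_d+1}\rho=\epsilon^{1/12}$, so this is impossible for small $\epsilon$. ∎

**Proof of Proposition 3.** The values of $\varrho$ for $p\in\Theta_b$ form a convex polytope. Let $U$ be a bounded convex open neighborhood of it such that $\varrho_i>0$ for all $i$ and $\lambda^2>(d-1)s^2$ on the closure of $U$. It suffices to check the hypotheses of Lemma A for $F=2\Phi_\delta$, regarded as a function of $\varrho\in U$, with $\eta=\ell=\delta^2$. The second derivative of $F$ is clearly bounded uniformly in $\delta$.

In the coordinates of (3), one has $s=(1+|x|^2)^{1/2}-x_d$ and $y_j=x_j/s$. These are horospherical coordinates, in which $g$ becomes $s^{-2}\mathrm ds^2+s^2|\mathrm dy|^2$. On the other hand,
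$$
|\mathrm d\Phi_\delta|^2=\Big(\xi'^2+\frac{d-1}{\lambda^2}\Big)\mathrm ds^2+s^2|\mathrm dy|^2+2\delta\Big(\xi'+\frac{s^2\zeta'}\lambda\Big)\mathrm ds\,(a^\top\mathrm dy)+O(\delta^2).
$$
The first coefficient equals $s^{-2}$, and the term of order $\delta$ vanishes. By (3), $DF^\top DF=\Sigma^{-1}+O(\ell)$.

It remains to show that $t=|\Phi_\delta(\varrho)-\Phi_\delta(\varrho')|$ is at least $c\min(|\varrho-\varrho'|,\delta)$. This is clear if $d=1$ or $t>1$. Otherwise, comparing the moduli of the complex coordinates gives $|s-s'|\le\lambda t$. Comparing their arguments then gives
$$
y-y'=2\pi n/\lambda+O(t),
$$
where $n$ lies in a fixed finite subset of $\mathbb Z^{d-1}$. The first coordinate now shows that $\delta|a^\top n|\le Ct$. If $n\ne0$, then $|a^\top n|\ge c$ by rational independence, and so $t\ge c\delta$. If $n=0$, then $|\varrho-\varrho'|\le Ct$. ∎

**Proof of Theorem 1.** The upper bound follows from Proposition 3, because coordinates of pure noise can be appended without changing the distance.

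For the lower bounds, fix $m$ and $\mu$, and let $\epsilon=\Delta(\mathscr P,\mathscr G_\mu)+1/r$. It suffices to prove the bounds for $\epsilon$, which may be assumed smaller than any given constant. Let $F$ be as in Proposition 1. The function $|\partial_1F|^2$ has oscillation at most $C\epsilon\sqrt r$ on $\Omega_0$. It also lies within $C\epsilon$ of the nonconstant function $\Sigma_{11}$. Hence $\epsilon\sqrt r\ge c$ for every $m$, which completes (i).

Now let $m\le2d-2$. By (3) and the homogeneity of hyperbolic space, there is a fixed chart from a ball $B_{\rho_0}$ into $\Omega_0$, with bounded first and second derivatives, in which the Fisher metric is $4g$. In this chart, $\tilde F=F/2$ satisfies
$$
\|D\tilde F^\top D\tilde F-g\|\le C\epsilon,\qquad \|D^2\tilde F\|\le C(1+\epsilon\sqrt r)\le C\epsilon\sqrt r .
$$
Proposition 2 gives $\epsilon^{1+\gamma_d}\sqrt r\ge c$. This is (ii) with $\beta_d=\gamma_d/(2+2\gamma_d)$. ∎

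**Proof of Remark 1.** By [5, Corollary 1.4 and Remark 1.5], a smooth compact Riemannian $d$-manifold that has a short (length-decreasing) $C^1$ embedding into $\mathbb R^{d+1}$ also has a $C^{1,\alpha}$ isometric embedding there, for $\alpha$ in the stated range. Extend the metric $\Sigma^{-1}$ from a neighborhood of the closure of $U$ to the $d$-sphere. A small enough round embedding is short. Hence there is a $C^{1,\alpha}$ isometric embedding $F_0$ of that neighborhood, and it is bi-Lipschitz on $U$.

Let $F$ be the mollification of $F_0$ at scale $\ell$. Then $\|DF-DF_0\|+\ell\|D^2F\|\le C\ell^\alpha$ on $U$. In particular, $F$ is uniformly bi-Lipschitz for large $r$, and Lemma A applies with $\eta=\ell^\alpha$. ∎

**Proof of Remark 2.** Fix $\theta\in\Omega_0$ and $h=(1,0,\ldots,0)$. In either experiment, after an affine change of the observation, the laws at $\theta\pm\ell h$ converge in $L^1$ to $\mathcal N_d(\pm u,I_d)$, where $u=\operatorname{diag}(\varrho)^{-1/2}\Sigma h$. One finds $|u|^2=\sigma^2+\varrho_1^2/p_0$. Inequality (6) holds for any two experiments. Together with (7), it shows that the lower limit of the distance is at least $\{j(\sigma^2)-j(|u|^2)\}/2>0$. ∎

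## Appendix B: Auxiliary estimates

The first lemma converts an almost isometric embedding into a pair of Markov kernels. The set $U$ is the one in the proof of Proposition 3.

**Lemma A.** *Let $A\ge1$, $m\ge d$ and $\ell\le\eta\le1$. Suppose that $F:U\to\mathbb R^m$ is smooth and that, throughout $U$,*
$$
\|DF^\top DF-\Sigma^{-1}\|\le A\eta,\qquad\|D^2F\|\le A\eta/\ell,\qquad |F(x)-F(x')|\ge A^{-1}\min(|x-x'|,\ell\eta^{-1/2}).
$$
*Then $\mu=\sqrt r\,F(\varrho)$ satisfies $\Delta(\mathscr P,\mathscr G_\mu)\le C\eta$, where $C$ depends only on $A$, $U$, $m$, $d$ and $b$.*

**Proof.** One may assume that $\eta$ is small. By (2), it suffices to compare $\mathscr Q$ and $\mathscr G_\mu$. After rescaling and appending independent noise, these become the following families on $\mathbb R^{d+m}$:
$$
P_1=\mathcal N_d(\varrho,\ell^2\Sigma)\otimes\mathcal N_m(0,\ell^2I_m),\qquad P_2=\mathcal N_m(F(\varrho),\ell^2I_m)\otimes\mathcal N_d(0,\ell^2I_d).
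$$
The matrix $E=DF(DF^\top DF)^{-1/2}$ has orthonormal columns, and $\|DE\|\le C\eta/\ell$. For $x\in U$ and $w\in\mathbb R^m$, define
$$
H(x,w)=\big(F(x)+w-E(x)E(x)^\top w,\ E(x)^\top w\big).
$$
For any $x_0\in U$, one has $|DH(x_0,0)(\dot x,\dot w)|^2=|DF(x_0)\dot x|^2+|\dot w|^2$ and
$$
\|DH(x,w)-DH(x_0,0)\|\le C(\eta/\ell)(|x-x_0|+|w|).\tag{13}
$$

Put $R=\eta^{-1/4}$. Suppose that $H(x,w)=H(x',w')$ with $|w|,|w'|<\ell R$. Then $|F(x)-F(x')|\le2\ell R$, so the third hypothesis gives $|x-x'|\le2A\ell R$. By (13), $DH$ stays within $C\eta R$ of the uniformly invertible matrix $DH(x,0)$ along the segment joining the two points. They must therefore coincide. Thus $H$ is a diffeomorphism from $U\times B_{\ell R}$ onto its image.

Fix the parameter $\varrho$. For $z=(z_1,z_2)\in\mathbb R^{d+m}$ with $|z|<R$, the points $(\varrho+\ell\Sigma^{1/2}z_1,\ell z_2)$ fill a subset $S$ of $U\times B_{\ell R}$. Set
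$$
\Psi(z)=\{H(\varrho+\ell\Sigma^{1/2}z_1,\ell z_2)-H(\varrho,0)\}/\ell .
$$
Then $D\Psi(0)^\top D\Psi(0)=I+O(\eta)$ and $\|D\Psi(z)-D\Psi(0)\|\le C\eta|z|$. Since $\eta R^3$ is small, the standard normal density $\phi$ satisfies
$$
\phi\{\Psi(z)\}\,|\det D\Psi(z)|=\phi(z)\big[1+O\{\eta(1+|z|^3)\}\big],\qquad|z|<R .
$$
So $H$ carries the restriction of $P_1$ to $S$ to within $C\eta$ of the restriction of $P_2$ to $H(S)$. As $P_1(S)\ge1-C\eta$, one also has $P_2\{H(S)\}\ge1-C\eta$. The maps $H$ and $H^{-1}$ do not depend on the parameter. Extended by constants outside $U\times B_{\ell R}$ and its image, they are the required kernels. ∎

The other two lemmas are used for Proposition 2. An element of the exterior power $\bigwedge^d\mathbb R^N$ is *simple* if it is a wedge product of $d$ vectors. For $f:B_2\subset\mathbb R^d\to\mathbb R^N$, write $Jf=\partial_1f\wedge\cdots\wedge\partial_df$. Its coordinates are the $d\times d$ minors of $Df$. Let $\mathcal D$ be the set of all $\varphi\in C^1_c(B_1)$ with $|\varphi|\le1$ and $|\nabla\varphi|\le1$.

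If a subspace $V$ contains no nonzero simple vector, then $Jf$ cannot take nonzero values in $V$. The next lemma shows that this can be detected by a test function with a polynomially bounded derivative.

**Lemma B.** *Let $d\ge2$, and let $V$ be a linear subspace of $\bigwedge^d\mathbb R^N$ that contains no nonzero simple vector. Let $\Pi$ be the orthogonal projection onto $V^\perp$. There exists $C=C(d,N,V)$ with the following property. Suppose that $f:B_2\to\mathbb R^N$ is smooth, $\|Df\|\le2$, $\varphi\in\mathcal D$, and $|\int\varphi\,Jf|\ge a$ for some $a\in(0,1/2]$. Then there is a $C^1$ map $\Psi:B_2\to\bigwedge^d\mathbb R^N$ such that*
$$
|\Psi|\le1,\qquad\|D\Psi\|\le a^{-C},\qquad\int\varphi\,\langle\Psi,\Pi Jf\rangle\ge a/C .
$$

**Proof.** *Step 1: Smoothing in the target space.* Let $T$ be the image under $f$ of the vector measure $\varphi\,Jf\,\mathrm dx$. Its total variation is at most $C$, and $|T(\mathbb R^N)|\ge a$. For $\beta\in\bigwedge^{d-1}\mathbb R^N$, viewed as a constant form, and $u\in C_c^1(\mathbb R^N)$, Stokes' theorem gives
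$$
\int\varphi\,\mathrm d(u\circ f)\wedge f^*\beta=-\int(u\circ f)\,\mathrm d\varphi\wedge f^*\beta .
$$
Hence there is a positive measure $\nu$, of mass at most $C$, such that
$$
\Big|\int\langle\nabla u\wedge\beta,\mathrm dT\rangle\Big|\le|\beta|\int|u|\,\mathrm d\nu\qquad\text{for all }u\text{ and }\beta.\tag{14}
$$

Let $\lambda\ge2$ be a large number, to be fixed in Step 4. Until then, the constants $C$ do not depend on $\lambda$. Put
$$
\vartheta=\frac1{4d+4},\qquad\varepsilon=\lambda^{-2d-4},\qquad s_j=a\lambda^{-j},\qquad L=\lceil C_\lambda\ln(1/a)\rceil,
$$
where $C_\lambda\ge1$ is large in terms of $\lambda$. Let $k$ be the probability density on $\mathbb R^N$ proportional to $\exp\{-(1+|z|^2)^{1/2}\}$, so that $|\nabla k|\le k$, and let $k_j=s_j^{-N}k(\cdot/s_j)$. Starting from $T_{L+1}=T$ and $\nu_{L+1}=\nu$, define, for $j=L,\ldots,0$, the functions
$$
T_j=T_{j+1}*k_j,\qquad\nu_j=\nu_{j+1}*k_j,\qquad M_j=|T_{j+1}|*k_j\ge|T_j| .
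$$
Each pair $(T_j,\nu_j)$ satisfies (14), and $\int|T_0|\ge a$.

It suffices to prove that
$$
\int|\Pi T_L|>\varepsilon\vartheta a/8.\tag{15}
$$
Indeed, let $\sigma=\Pi T_L/|\Pi T_L|$, with $0/0=0$, and take $\Psi=(\sigma*k_L)\circ f$. Then $\int\varphi\langle\Psi,\Pi Jf\rangle=\int|\Pi T_L|$, and $\|D\Psi\|\le2/s_L$ is at most a fixed power of $1/a$. Assume from now on that (15) fails.

*Step 2: A Markov chain.* Draw $Z_0$ from the density proportional to $|T_0|$. Given $Z_j=z$, draw $Z_{j+1}$ from the law $k_j(z-z')|T_{j+1}|(\mathrm dz')/M_j(z)$, for $0\le j\le L$. Then $Z_{L+1}\in f(B_1)$. By induction, the density of $Z_j$ is at most $|T_j|/a$ for $j\le L$. The joint law of the chain is at most
$$
\frac1a\,\prod_{j=0}^L\frac{|T_j(z_j)|}{M_j(z_j)}\ \times\ |T|(\mathrm dz_{L+1})\prod_{j=0}^Lk_j(z_j-z_{j+1})\,\mathrm dz_j.\tag{16}
$$

Call a step $j\in\{0,\ldots,L-1\}$ *good* if, at the point $Z_j$,
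$$
M_j\le(1+\varepsilon)|T_j|,\qquad|\Pi T_j|\le\varepsilon|T_j|,\qquad s_j\nu_j\le\varepsilon|T_j|.\tag{17}
$$
By (16), the first condition fails at more than $\vartheta L$ steps with probability at most $(C/a)(1+\varepsilon)^{-\vartheta L}$. By the bound on the density of $Z_j$, the expected number of steps at which the second or third condition fails is at most
$$
\sum_{j<L}\frac1{\varepsilon a}\Big(\int|\Pi T_j|+Cs_j\Big)\le\frac{\vartheta L}8+\frac C\varepsilon ,
$$
because $\int|\Pi T_j|\le\int|\Pi T_L|$.

Next, let $n_j=\lceil|Z_j-Z_{j+1}|/s_j\rceil$. Since $\int e^{|z|/2}k(z)\,\mathrm dz<\infty$, it follows from (16) and Markov's inequality that $\sum_{j=0}^Ln_j>RL$ has probability at most $(C/a)e^{-L}$, for some $R$ depending only on $N$. Thus, if $C_\lambda$ is large enough, the event
$$
\mathcal A=\Big\{\text{at least }(1-2\vartheta)L\text{ steps are good, and }\sum_{j=0}^Ln_j\le RL\Big\}
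$$
has probability at least $1/2$.

*Step 3: A good step spreads in $d+1$ directions.* The claim is that, if $\lambda$ is large and (17) holds at $z$, then every cube $Q$ of side $s_{j+1}$ satisfies
$$
\mathsf P(Z_{j+1}\in Q\mid Z_j=z)\le C\lambda^{-d-1}.\tag{18}
$$

Put $S(y)=T_{j+1}(z+s_jy)k(y)/M_j(z)$ and $\tau=T_j(z)/|T_j(z)|$. The function $\pi=|S|$ is the conditional density of $(Z_{j+1}-z)/s_j$. The first condition in (17) gives $\int\langle S,\tau\rangle\ge1-\varepsilon$. By the Cauchy–Schwarz inequality,
$$
\int|S-\tau\pi|\le\Big(2-2\int\langle S,\tau\rangle\Big)^{1/2}\le\sqrt{2\varepsilon}.\tag{19}
$$

Define a linear map $A_\tau:\bigwedge^{d-1}\mathbb R^N\to\mathbb R^N$ by $\langle A_\tau\beta,e\rangle=\langle e\wedge\beta,\tau\rangle$. Its range is the smallest subspace $W'$ such that $\tau\in\bigwedge^dW'$. Its rank is therefore at least $d+1$ unless $\tau$ is simple. The unit sphere of $V$ is compact and contains no simple vector, and $|\Pi\tau|\le\varepsilon$. Hence, for large $\lambda$, the $(d+1)$th singular value of $A_\tau$ is at least $c$. So there is a subspace $W$ of dimension $d+1$ in which every unit vector has the form $A_\tau\beta$ with $|\beta|\le C$.

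Let $u\in C_c^1(\mathbb R^N)$ with $0\le u\le1$. Apply (14) for $(T_{j+1},\nu_{j+1})$ to the function $z'\mapsto(uk)\{(z'-z)/s_j\}$. Using $|\nabla k|\le k$ and the third condition in (17), one finds
$$
\Big|\int\langle\nabla u\wedge\beta,S\rangle\Big|\le|\beta|\Big(\varepsilon+\int u\pi\Big).
$$
In view of (19), every unit vector $e\in W$ satisfies
$$
\Big|\int(\partial_eu)\,\pi\Big|\le C\int u\pi+C\sqrt\varepsilon\,(1+\sup|\nabla u|).\tag{20}
$$

Choose $u$ equal to $1$ on the cube $(Q-z)/s_j$, supported in a ball of radius $C/\lambda$, and with $|\nabla u|\le C\lambda$. For $e\in W$, let $h(e)=\int u(y-e)\pi(y)\,\mathrm dy$. Applying (20) to the translates of $u$ gives $|\nabla h|\le Ch+C\lambda^{-d-1}$ on $W$. By Gronwall's inequality,
$$
h(0)\le Ch(e)+C\lambda^{-d-1}\qquad\text{for }e\in W,\ |e|\le1 .
$$
Moreover, $\int_Wh\le C\lambda^{-d-1}$ by Fubini's theorem. Averaging over the unit ball of $W$ yields $h(0)\le C\lambda^{-d-1}$, which proves (18).

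*Step 4: Counting paths.* For $j\le L$, let $Q_j$ be the cube containing $Z_j$ in a fixed grid of mesh $s_j$. Let $Q_{L+1}$ be the cube containing $Z_{L+1}$ in the grid of mesh $s_L$.

Since $f$ is Lipschitz, there are at most $Cs_L^{-d}\le C^L\lambda^{dL}$ possibilities for $Q_{L+1}$. Given $Q_{j+1}$ and $n_j$, there are at most $C(1+n_j)^N\le Ce^{n_j}$ possibilities for $Q_j$. On $\mathcal A$, there are at most $C^L$ possible sequences $(n_j)$. So at most $C^L\lambda^{dL}$ sequences of cubes can occur on $\mathcal A$.

Fix one such sequence and a set of at least $(1-2\vartheta)L$ steps. By (18) and the Markov property, the probability that the chain follows these cubes and that these steps are good is at most
$$
C^L\lambda^{-(d+1)(1-2\vartheta)L}=C^L\lambda^{-(d+1/2)L}.
$$
There are at most $2^L$ sets of steps. Hence $1/2\le\mathsf P(\mathcal A)\le(C\lambda^{-1/2})^L$, which is false when $\lambda$ is large enough. This proves (15). ∎

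The last lemma is the linearized form of Proposition 2. Recall that $\mathcal E(w)=Dw+Dw^\top$.

**Lemma C.** *For each $d\ge2$, there exists $C_d\ge3$ with the following property. Let $\kappa\in(0,1/2]$ and $\eta>0$. Let $v:B_2\to\mathbb R^{d-1}$ and $w:B_2\to\mathbb R^d$ be smooth maps on $B_2\subset\mathbb R^d$, and suppose that the first component of $v$ is $\kappa|x|^2/2$. If $\|D^2v\|\le1$ and $\|Dv^\top Dv+\mathcal E(w)\|\le\eta$ on $B_2$, then $\eta\ge\kappa^{C_d}$.*

**Proof.** One may assume that $\eta<1/8$. For $X\in\mathbb R^d$, let $u_X=(Dv)X$, so that $\|Du_X\|\le|X|$. For a function $h$, let $[h]=\sup_{\varphi\in\mathcal D}|\int\varphi h|$. Define $A_q$ as the supremum of $[h]$ over all $q\times q$ minors $h$ of $Du_X$ with $|X|\le1$.

The first component of $u_X$ is $\kappa X^\top x$, so $A_1\ge c\kappa$. As $Du_X$ has only $d-1$ rows, set $A_d=0$. It will be shown that, for some $C_0=C_0(d)\ge1$,
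$$
A_q\ge t\ \Longrightarrow\ A_{q+1}+\eta^{1/3}\ge2t^{C_0}\qquad(1\le q<d,\ 0<t\le\kappa).\tag{21}
$$
This suffices. Indeed, enlarge $C_0$ so that $A_1\ge\kappa^{C_0}$. If $\eta^{1/3}<\kappa^{C_0^d}$, then (21) gives $A_q\ge\kappa^{C_0^q}$ for all $q\le d$ by induction, which contradicts $A_d=0$.

*Step 1: An auxiliary map.* Suppose that $A_q\ge t$. After permuting the coordinates of $x$, one can find $X$ with $|X|\le1$, a function $\varphi\in\mathcal D$, and a minor $h$ formed from the first $q$ columns of $Du_X$, such that $|\int\varphi h|\ge t/2$. Let $Y$ be the $(q+1)$th basis vector, and let $x'=(x_{q+2},\ldots,x_d)$, which may be empty. For $\delta\in(0,1)$, define
$$
f=(\delta^2u_X,\ \delta^3u_Y,\ x')\in\mathbb R^{d-1}\times\mathbb R^{d-1}\times\mathbb R^{d-q-1}.
$$
Then $\|Df\|\le2$. The first component of $u_Y$ is $\kappa x_{q+1}$, so one coordinate of $Jf$ is $\pm\delta^{2q+3}\kappa h$. Consequently,
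$$
\Big|\int\varphi\,Jf\Big|\ge a,\qquad a=\delta^{2q+3}t^2/2.\tag{22}
$$

Write $Jf=J_0+J_1+J_2$ by sorting the minors as follows.

- $J_0$ consists of those using all rows of the third block and $q+1$ rows of the first. Its coordinates have seminorm $[\,\cdot\,]$ at most $A_{q+1}$.
- $J_1$ consists of those using all rows of the third block, $q$ rows of the first, and one row of the second.
- $J_2$ consists of the others. Counting powers of $\delta$ gives $|J_2|\le C\delta^{2q+4}$.

The coordinate subspace containing $J_1$ can be identified with $\bigwedge^q\mathbb R^{d-1}\otimes\mathbb R^{d-1}$. On it, define two linear maps by
$$
\operatorname{Alt}(\sigma\otimes z)=\sigma\wedge z,\qquad \operatorname{Tr}(\sigma\otimes z)=\iota_z\sigma,
$$
where $\iota_z$ is the interior product. Let $V$ be the intersection of their kernels. It depends only on $d$ and $q$.

The space $V$ contains no nonzero simple vector. To see this, note that dilating any one of the three blocks multiplies an element of $V$ by a scalar. The $d$-plane of a nonzero simple element would be invariant under these dilations, and would thus be the direct sum of its intersections with the blocks. The element would then have the form $\sigma\otimes z$ with $\sigma\wedge z=0$ and $\iota_z\sigma=0$. This forces $|z|^2\sigma=\iota_z(z\wedge\sigma)+z\wedge\iota_z\sigma=0$, a contradiction.

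*Step 2: The term $J_1$ is weakly close to $V$.* First,
$$
\operatorname{Alt}J_1=\delta^{2q+3}\,\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\ \partial_1u_{X+sY}\wedge\cdots\wedge\partial_{q+1}u_{X+sY}.
$$
The wedge product is a polynomial in $s$ of degree at most $q+1$. For $|s|\le1$, its coordinates have seminorm at most $2^{q+1}A_{q+1}$. By polynomial interpolation, the coordinates of $\operatorname{Alt}J_1$ have seminorm at most $CA_{q+1}$.

Second, each coordinate of $\operatorname{Tr}J_1$ is $\pm\delta^{2q+3}$ times the density of a form
$$
\omega\wedge\mathrm du_X^{i_1}\wedge\cdots\wedge\mathrm du_X^{i_{q-1}}\wedge\mathrm dx_{q+2}\wedge\cdots\wedge\mathrm dx_d,\qquad\omega=\sum_{i=1}^{d-1}\mathrm du_X^i\wedge\mathrm du_Y^i.\tag{23}
$$
Let $R=Dv^\top Dv+\mathcal E(w)$ and $v_{ik}=\partial_i\partial_kv$. Direct differentiation gives
$$
2(v_{ik}^\top v_{jl}-v_{il}^\top v_{jk})=\partial_j\partial_kR_{il}+\partial_i\partial_lR_{jk}-\partial_i\partial_kR_{jl}-\partial_j\partial_lR_{ik}.
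$$
So the coefficients of $\omega$ are linear combinations of second derivatives of $R$, with bounded constant weights.

Integrate (23) against $\varphi'\in\mathcal D$. Replace the functions $u_X^{i_1},\ldots,u_X^{i_{q-1}}$, one at a time, by their mollifications at scale $\rho=\eta^{1/3}$. At each replacement, the product of the other factors is a closed bounded form. By Stokes' theorem, the integral therefore changes by at most $C\rho$. Mollifying $\varphi'$ at the same scale changes it by at most another $C\rho$. The form that now multiplies $\omega$ has compact support in $B_2$ and second derivatives bounded by $C\rho^{-2}$. Two integrations by parts bound the remaining integral by $C\eta\rho^{-2}$. Thus the coordinates of $\operatorname{Tr}J_1$ have seminorm at most $C\eta^{1/3}$.

Finally, $\Pi J_1$ is a fixed linear function of $(\operatorname{Alt}J_1,\operatorname{Tr}J_1)$. Hence every coordinate of $\Pi(J_0+J_1)$ has seminorm at most $C(A_{q+1}+\eta^{1/3})$.

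*Step 3: Conclusion.* Apply Lemma B to (22). The coordinates of $\varphi\Psi/(1+a^{-C})$ belong to $\mathcal D$. Therefore, for some $C_1=C_1(d)\ge1$,
$$
a/C_1\le C_1\delta^{2q+4}+C_1a^{-C_1}(A_{q+1}+\eta^{1/3}).
$$
Choose $\delta=t^2/(4C_1^2)$. The first term on the right then equals $a/(2C_1)$, and so $A_{q+1}+\eta^{1/3}\ge a^{C_1+1}/(2C_1^2)$. Since $a$ is a constant multiple of $t^{4q+8}$ and $t\le1/2$, this proves (21). ∎
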